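# Distribution-Free Learning of Merton's Strategies in Stationary One-Factor Markets with Bounded Sharpe Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much history an investor needs to solve Merton's problem in an incomplete market when the functional form of the factor dynamics is unknown. The investor has power utility with risk aversion $\gamma>1$, and the Sharpe ratio is bounded. The factor is a stationary, time-homogeneous scalar diffusion, observed continuously with the stock and its volatility for $N$ investment horizons. We need no smoothness of its drift and no mixing rate.

Merton's strategy can be read off from the value function of a single randomized myopic policy. We learn that function by solving a temporal-difference equation with all test functions at once. If the Sharpe ratio is known or lies in a given finite-dimensional space, the equivalent relative wealth loss is at most $N^{-1/2+o(1)}$ uniformly over all such factors, and at most $N^{-1+o(1)}$ for exponentially mixing ones. For nonzero stock–factor correlation and known Sharpe ratio, a return time of the factor determines the minimax loss up to a factor $N^{o(1)}$. For quickly returning factors we identify this factor up to logarithms. The guarantees cover markets in which the drift cannot be estimated uniformly and no compact policy class is uniformly adequate.

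## 1. Introduction

Merton's optimal portfolio (Merton 1971) is the sum of a myopic demand and an intertemporal hedging demand. Learning the first is a regression of returns on the current state. The second involves the derivative of the value function, which depends on the dynamics of the state everywhere. The conventional approach estimates these dynamics and then solves the resulting control problem.

Dai, Dong, Jia and Zhou (2023), henceforth DDJZ, propose to skip the estimation step. In a one-factor market with coefficients of unknown form, they randomize the policy and learn from martingale conditions on observed data. Their experiments are encouraging. Their convergence theorem, however, concerns the Black–Scholes market, where there is no hedging demand. This leaves open the question behind their proposal: can Merton's strategy be learned, with a guarantee, when one knows essentially nothing about the factor?

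There are two reasons for doubt. Without smoothness, no amount of data estimates the factor drift uniformly. Moreover, optimal strategies can oscillate arbitrarily fast in the factor, so no compact policy class approximates them all. We prove both facts in Proposition 2.

Nevertheless the answer is yes. Assume $\gamma>1$, a bounded Sharpe ratio, and a continuously observed, stationary, time-homogeneous scalar factor. Our results are as follows.

1. **A guarantee free of the factor dynamics.** Let $n$ count the separated visits of the historical factor path to its present level. We construct a strategy whose wealth loss is at most $N^{o(1)}(1+D)/n$ with high probability, where $D$ bounds the cumulative in-sample squared error of the fitted Sharpe ratio. The constants depend only on risk aversion and the bound on the Sharpe ratio (Theorem 2).
2. **Stationarity suffices.** For a finite-dimensional class of Sharpe ratios, the expected loss is at most $N^{-1/2+o(1)}$ for every such factor, and at most $N^{-1+o(1)}$ under exponential mixing (Corollary 1).
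3. **The rates are optimal.** With nonzero correlation, no method improves these exponents, even if it is told the Sharpe ratio. For quickly returning factors the minimax loss is then $N^{-1}e^{a\sqrt{2\log N}}$ up to powers of $\log N$, with $a$ explicit (Theorem 3).

Randomization enters in a precise way. A Gaussian policy centered at the myopic portfolio, with variance $\rho^2(1-1/\gamma)$ times its squared mean, has a value function from which the optimal one follows by taking a power. Thus one policy evaluation replaces policy iteration. The main work is to show that this evaluation can be done on a single path, without function approximation and without overfitting.

### Related Literature

The exploratory formulation is due to Wang, Zariphopoulou and Zhou (2020), and the martingale approach to policy evaluation to Jia and Zhou (2022). Our estimator is an infinite-dimensional version of least-squares temporal-difference learning (Bradtke and Barto 1996). Theorem 1 is the distortion transformation of Zariphopoulou (2001), reinterpreted as a randomization; we claim no novelty for the transformation. The change of measure in its proof is the myopic probability of Guasoni and Robertson (2012).

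Mou (2025) proves Sobolev-norm bounds for temporal-difference learning from one diffusion path. He observes that ellipticity makes the noise grow slowly with the number of basis functions, and we use the same effect. He allows several dimensions and discrete data. His constants depend on derivatives of the coefficients, ellipticity bounds, a Poincaré constant and the basis. Ma, Wang, Zhang and Zhou (2026) develop convergent algorithms for the value function and its gradient in entropy-regularized problems with unknown drift.

It is classical that local time estimates the invariant density of a scalar diffusion at the parametric rate (Kutoyants 2004). Christensen and Strauch (2023) and Christensen, Strauch and Trottner (2024) exploit this rate to learn thresholds in ergodic impulse and singular control, over drift classes with prescribed growth and mean reversion. We learn an entire finite-horizon feedback rule, and our constants involve no such class.

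Section 2 sets up the problem and Section 3 states the main results. Section 4 discusses stochastic volatility models and conventional methods. Section 5 concludes. Proofs are in the appendix.

## 2. Problem Formulation

The investment horizon is the unit of time. We take $N\ge3$ and write $L=\log N$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\gamma$ and the bound $\Theta$ below, and in lower bounds also on $\rho$. We write $\mathcal E$ for the stochastic exponential.

### 2.1. The Market and the Objective

There is a bond with rate $r_0$ and a stock driven by a factor $X$:
$$
\frac{dS_t}{S_t}=\mu(X_t)dt+\sigma(X_t)dB_t,\qquad dX_t=m(X_t)dt+\nu(X_t)dZ_t .
$$
The Brownian motions $B,Z$ have constant correlation $\rho\in(-1,1)$, and $\sigma>0$. Let $\theta=(\mu-r_0)/\sigma$ be the Sharpe ratio.

**Standing assumptions.** The factor is a stationary, nonexplosive diffusion on an open interval $\mathcal O$, indexed by $t\in\mathbb R$. The function $m$ is measurable and locally bounded, and $\nu$ is continuous and positive. The function $\theta$ is measurable and, unless stated otherwise, $|\theta|\le\Theta$.

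Set $dR_t=(dS_t/S_t-r_0dt)/\sigma(X_t)=\theta(X_t)dt+dB_t$. A strategy is described by its exposure $v_t$, which is the fraction of wealth in the stock times $\sigma(X_t)$. It is progressively measurable, with $\int_0^1v_t^2dt<\infty$ almost surely. Discounted wealth solves $dW_t=W_tv_t\,dR_t$, $W_0=1$.

For $\gamma>1$, maximizing expected power utility means minimizing
$$
J(v)=\mathbb E\big[W_1^{1-\gamma}\,\big|\,\text{information at time }0\big].
$$
Let $J^*$ be the infimum when the model is known. It depends on the past only through $x_0=X_0$. The equivalent relative wealth loss of DDJZ is
$$
\operatorname{ERWL}(v)=1-\big(J^*/J(v)\big)^{1/(\gamma-1)}\le\frac{\log (J(v)/J^*)}{\gamma-1}. \tag{1}
$$

### 2.2. The Agent's Record and Its Effective Size

The agent knows $\gamma$, $\Theta$ and $r_0$. She has observed the stock returns, the volatility and the factor on $[-N,0]$, and continues to observe them. Quadratic variations reveal $\rho$, and reveal $\nu$ on the visited range. They do not reveal $m$ or $\theta$.

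Write $\mathbb P_x$ for the law of the factor started at $x$. A stationary scalar diffusion is reversible, so given $X_0=x_0$ the reversed path $\bar X_t=X_{-t}$ has law $\mathbb P_{x_0}$. Cut it into cycles:
$$
T_0=0,\qquad T_{j+1}=\inf\{t\ge T_j+1:\bar X_t=x_0\}.
$$
Define
$$
n=\max\{j:T_{2j}\le N\},\qquad r_N=\mathbb E\big[1\wedge (T_1/N)\big].
$$
The count $n$ is observable. The *return index* $r_N$ is averaged over the stationary law of $X_0$, and the agent need not know it.

**Proposition 1.** *Every factor satisfying the standing assumptions has $r_N\le4/\sqrt N$. If it is exponentially $\beta$-mixing, then $r_N=O(L^2/N)$, with a constant depending on the mixing bound.*

### 2.3. An Auxiliary Gaussian Policy

Put
$$
p=1-\frac1\gamma,\qquad q=p\rho^2,\qquad \delta=\frac1{1-q},\qquad a=p|\rho|\Theta,\qquad k=\frac{p(1-q)}2\theta^2 .
$$
Let $I\subset\mathcal O$ be a compact interval with $x_0$ in its interior, and let $H_I$ be the exit time from that interior. The auxiliary policy draws its exposure from
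$$
\mathcal N\big(\theta/\gamma,\ q\,\theta^2/\gamma^2\big) \tag{2}
$$
until $H_I$, and holds the bond afterwards. In the exploratory dynamics of DDJZ, its wealth before $H_I$ satisfies
$$
dW_t/W_t=\gamma^{-1}\theta(X_t)\,\big(dR_t+\sqrt q\,d\bar B_t\big),
$$
where $\bar B$ is an independent Brownian motion. Let $\psi^I(\tau,x)$ be the expectation of $W_1^{1-\gamma}$ when this policy starts at time $1-\tau$ with unit wealth and factor value $x$.

## 3. Theoretical Analysis

### 3.1. The Ground Truth from One Policy Evaluation

**Theorem 1.** *It suffices here that $\theta$ be locally bounded.*

*(i) The function $\psi^I$ equals $1$ at $\tau=0$ and on $\partial I$, and solves*
$$
\psi_\tau=\mathcal A\psi,\qquad \mathcal Af=\tfrac12\nu^2f''+(m-p\rho\nu\theta)f'-kf .
$$

*(ii) Among strategies that hold only the bond after $H_I$, an optimal one is*
$$
v^I_t=\frac1\gamma\Big(\theta+\rho\delta\nu\frac{\psi^I_x}{\psi^I}\Big)(1-t,X_t)\,\mathbf 1_{\{t<H_I\}},
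$$
*and $J(v^I)=\psi^I(1,x_0)^\delta$.*

*(iii) $J(v^I)\downarrow J^*$ as $I\uparrow\mathcal O$.*

The policy (2) involves no hedging demand and no knowledge of $m$. It is only evaluated, never traded.

### 3.2. Temporal-Difference Learning without Function Approximation

The method takes a fitted Sharpe ratio $\hat\theta$ with $|\hat\theta|\le\Theta$, and a number $D\ge0$ intended to bound its in-sample error. Let $\hat k=p(1-q)\hat\theta^2/2$, $\kappa=\Theta^2/2$ and $K=\lceil L^3(L+D)\rceil$.

**Algorithm.** If $n<2K$, hold the bond. Otherwise proceed as follows.

1. *Trading range.* Record the maximum and minimum of $\bar X$ on each window $[T_j,T_j+1]$, $0\le j<n$. Let $x^+$ be the $K$-th largest maximum and $x^-$ the $K$-th smallest minimum. Set $I=[x^-,x^+]$.

2. *Critic.* Find $\hat\psi$, equal to $1$ at $\tau=0$ and on $\partial I$, such that for every $\tau\in(0,1]$ and every $\xi\in H^1_0(I)$,
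$$
\int_{T_n}^{T_{2n}}\mathbf 1_I(\bar X_t)\Big[\tfrac12\nu^2\xi'\hat\psi_x+\xi\big(\hat\psi_\tau+p\rho\nu\hat\theta\hat\psi_x+\hat k\hat\psi\big)\Big](\tau,\bar X_t)\,dt=0. \tag{3}
$$
This linear parabolic problem has a unique variational solution when the local time accumulated on $[T_n,T_{2n}]$ is positive throughout $I$. If it is not, hold the bond.

3. *Actor.* Use
$$
\hat v_t=\frac1\gamma\Big(\hat\theta+\rho\delta\nu\frac{\hat\psi_x}{\hat\psi\vee e^{-\kappa}}\Big)(1-t,X_t)\,\mathbf 1_{\{t<H_I\}} .
$$

The drift $m$ appears nowhere. To see where (3) comes from, note that along a path that ends where it began, Itô's formula gives
$$
\int\xi(X)\,df(X)=-\tfrac12\int(\nu^2\xi'f')(X)\,dt .
$$
Thus (3) is the sample martingale condition of DDJZ for the policy (2), normalized by wealth, with $\hat\theta$ in place of $\theta$ and the wealth noise averaged out. Time-homogeneity lets us use each observation at every time to maturity.

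**Theorem 2.** *There is $C=C(\gamma,\Theta)$ such that the following holds in every market satisfying the standing assumptions. Given $X_0$, with probability at least $1-CN^{-2}$,*
$$
\operatorname{ERWL}(\hat v)\le C\,\frac{L^3(L+D)\,e^{a\sqrt{2L}}}{n}
$$
*simultaneously for all measurable $\hat\theta$ with $|\hat\theta|\le\Theta$ and $\int_{-N}^0(\hat\theta-\theta)^2(X_t)dt\le D$.*

Because the statement is simultaneous, $\hat\theta$ may be fitted by any method on the same record. One choice is the rule with the best historical growth rate.

**Corollary 1.** *Let $\mathcal F$ be a finite set of functions bounded by $\Theta$, one of which is uniformly within $\varepsilon$ of $\theta$. Let $\hat\theta$ maximize $\int_{-N}^0f(X)dR-\frac12\int_{-N}^0f(X)^2dt$ over $\mathcal F$, and take $D=3N\varepsilon^2+16\log(|\mathcal F|N^2)$. Then*
$$
\mathbb E[\operatorname{ERWL}(\hat v)]\le CL^4\big(L+\log|\mathcal F|+N\varepsilon^2\big)e^{a\sqrt{2L}}\,r_N .
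$$

If $\theta$ lies in a given $d$-dimensional space of bounded functions, take $\varepsilon=N^{-1/2}$ and $\log|\mathcal F|\le CdL$. By Proposition 1, for fixed $d$ the loss is at most $N^{-1/2+o(1)}$ always, and at most $N^{-1+o(1)}$ under exponential mixing.

If $\theta$ lies in a given $s$-Hölder ball of functions of a known bounded transform of the factor, then $\log|\mathcal F|=O(\varepsilon^{-1/s})$. Under exponential mixing the loss is at most $N^{-2s/(2s+1)+o(1)}$. This is the usual regression exponent, so the unknown factor dynamics do not change it.

### 3.3. Optimality of the Rates

Let $\mathcal R_N(r)$ be the minimax expected ERWL over markets with given $\rho$, $|\theta|\le\Theta$ and $r_N\le r$. The learner is told $\theta$, $\sigma$ and $\nu$. She may randomize, and may keep learning while she invests.

**Theorem 3.** *Let $\rho\ne0$ and $\Theta>0$, and let $N$ be sufficiently large.*

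*(i) For $L^2/N\le r\le4/\sqrt N$,*
$$
c\,r\le\mathcal R_N(r)\le CL^5e^{a\sqrt{2L}}\,r .
$$
*In particular, the minimax loss over all markets satisfying the standing assumptions is $N^{-1/2+o(1)}$.*

*(ii) For quickly returning factors,*
$$
L^{-C}\,\frac{e^{a\sqrt{2L}}}N\le\mathcal R_N(L^2/N)\le L^{C}\,\frac{e^{a\sqrt{2L}}}N .
$$

By part (ii), the Black–Scholes rate $\log N/N$ of DDJZ cannot hold uniformly once a correlated factor is present. The extra term has an economic source. Risk aversion gives weight to adverse states that the record has never visited, and a price taker cannot steer the market there to learn about them.

## 4. Stochastic Volatility and Conventional Methods

### 4.1. Unbounded Sharpe Ratios

In the stochastic volatility example of DDJZ, the factor is a square-root process and $\theta$ is proportional to $\sqrt x$. Under the Feller condition the factor satisfies our assumptions, but $\theta$ is unbounded. A localized result applies.

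**Corollary 2.** *Let $\theta$ be locally bounded. Let $I_0$ be a compact interval with $x_0$ in its interior, on which $|\theta|\le\Theta$. Run the algorithm on $I\cap I_0$, and count the error of $\hat\theta$ only while $X_t\in I_0$. Then Theorem 2 holds with $J(v^{I_0})$ in place of $J^*$ in (1).*

By Theorem 1(iii), this benchmark tends to Merton's value as $I_0$ grows. We claim no uniform rate for that last limit.

### 4.2. Limits of Model Estimation and of Policy Search

The usual analysis of the plug-in method bounds the loss by the error of the estimated coefficients. The usual analysis of policy search, including empirical risk minimization (Reppen and Soner 2023), uses a policy class of controlled size. Neither argument can give Theorem 2.

**Proposition 2.** *The following hold among markets with $\nu=1$ and $r_N\le CL/N$.*

*(i) For every $N$ and every estimator $\hat m$, some market with $|m|\le1$ has $\mathbb E\int_0^1(\hat m-m)^2dx\ge c$.*

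*(ii) Let $\rho\neq0$ and $\Theta>0$. There is a sequence of markets with a common $\theta$ and with $\mathbb P(X_0\in[0,1])\ge c$ that has the following property. If $\mathcal V$ is any family of feedback rules $v(t,x)$ that is relatively compact in $L^2([0,1]^2)$, then*
$$
\liminf_{j\to\infty}\ \inf_{v\in\mathcal V,\ x_0\in[0,1]}\operatorname{ERWL}_j(v)\ge c .
$$
*The constant does not depend on $\mathcal V$.*

Part (ii) applies, for example, to any fixed neural network with continuous activations and bounded weights, however it is trained. Our method escapes it because the local time in (3) carries the fine oscillations of the hedging demand.

The proposition does not exclude every model-based method. Indeed, (3) is the evaluation equation of a generalized diffusion built from the local time.

## 5. Conclusions

In a stationary one-factor market with bounded Sharpe ratio, an investor with $\gamma>1$ can learn Merton's strategy nearly as fast as she can fit the myopic portfolio in sample. The relevant sample size is the number of times the market has been where it is today. Randomization reduces the control problem to one policy evaluation, and the martingale conditions carry out that evaluation without an estimate of the drift.

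Our guarantees concern the exact solution of (3), not the stochastic approximation schemes of DDJZ. The logarithmic powers are not optimized, and the constants grow exponentially in $\Theta^2$. The proofs use continuous observation, time-homogeneity and the order of the real line. Discrete data, several factors and $\gamma<1$ are not covered.

## Appendix. Proofs of Statements

We write $H_y$ for the hitting time of $y$ and $\Lambda_t(y)$ for the semimartingale local time of the factor. The measure $\mathbb Q$ has density $\mathcal E(-p\rho\int\theta\,dZ)_1$, stopped at $H_I$ when $\theta$ is only locally bounded.

### A.1. Proof of Proposition 1

Let $t\ge1$ and $j=\lfloor t\rfloor$. If $T_1>t$, then by continuity $X_{-1},\dots,X_{-j}$ lie all strictly above $X_0$ or all strictly below it. Let $h(X_0)$ be the conditional probability of the first alternative. Given $X_0$, the reversed past and the future are independent and have the same law. Hence
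$$
\mathbb E[h^2]=\mathbb P(X_i>X_0\text{ for }1\le|i|\le j).
$$
The translates of this event by $0,1,\dots,j$ are disjoint and equally likely, so $\mathbb E[h^2]\le1/(j+1)\le 1/t$. The second alternative is symmetric. Thus $\mathbb P(T_1>t)\le2/\sqrt t$, and this is trivial for $t<1$. Integrating over $[0,N]$ gives the first claim.

For the second, sample at $j+1$ times spaced $t/j\ge1$ apart and compare with independent variables. This gives $\mathbb P(T_1>t)\le2/(j+1)+j\beta(t/j)$, where $\beta(\cdot)$ is the mixing coefficient. Taking $j$ to be a small multiple of $t/\log t$ gives $\mathbb P(T_1>t)=O(\log t/t)$. Integrate again. ∎

### A.2. Proof of Theorem 1

Let $\Theta$ bound $|\theta|$ on $I$, so that $0\le k\le\kappa$ there. With Dirichlet conditions, $\mathcal A$ comes from a bounded elliptic form on $H_0^1(I)$ in $L^2$ of the speed measure. It therefore generates an analytic semigroup, with domain $H^2\cap H_0^1$. Set
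$$
u(\tau)=e^{\tau\mathcal A}k,\qquad \psi(\tau)=1-\int_0^\tau u(s)\,ds. \tag{4}
$$
Then $\psi$ solves the problem in (i). The Feynman–Kac formula gives $0\le u\le\kappa$ and
$$
\psi(\tau,x)=\mathbb E_x^{\mathbb Q}\exp\Big(-\int_0^{\tau\wedge H_I}k(X_t)dt\Big)\in[e^{-\kappa},1]. \tag{5}
$$
Since $\mathcal A(\psi-1)=k-u$ is bounded, and continuous in $\tau$ with values in $L^2$, the derivatives $\psi_x,\psi_\tau,\psi_{xx}$ are bounded. So the Itô–Krylov formula applies.

Under the policy (2),
$$
W^{1-\gamma}=\mathcal E\Big(-p\int\theta\,(dB+\sqrt q\,d\bar B)\Big)\exp\Big(-\int k\,dt\Big).
$$
Girsanov's theorem and (5) give $\psi^I=\psi$. This proves (i).

Let $z=\nu\psi_x/\psi$. Before $H_I$, the process $\psi(1-t,X_t)$ satisfies $d\psi/\psi=(p\rho\theta z+k)dt+z\,dZ$. Using $\delta k=p\theta^2/2$ and $\delta(\delta-1)=p\rho^2\delta^2$, we obtain
$$
d\psi^\delta/\psi^\delta=\tfrac12\gamma(\gamma-1)(v^I)^2dt+\delta z\,dZ .
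$$
Consequently, for any strategy $v$, the relative drift of $W^{1-\gamma}\psi^\delta$ is $\frac12\gamma(\gamma-1)(v-v^I)^2$.

For $v=v^I$ this product is a martingale, because its relative volatility is bounded. Normalize it to define a probability $\mathbb P^I$. Under $\mathbb P^I$ and before $H_I$, the process $B^I=R-\int v^Idt$ is a Brownian motion and $Z$ has drift $-p\rho\theta+z$. Two facts follow.

**(F1)** If $v$ vanishes after $H_I$, then
$$
J(v)=\psi^I(1,x_0)^\delta\,\mathbb E^I[Y_1^{1-\gamma}],\qquad Y=\mathcal E\Big(\int(v-v^I)dB^I\Big).
$$
Here $Y$ is the ratio of the two wealth processes.

**(F2)** Started at time $t$ from $x$, the stopped factor has a law under $\mathbb P^I$ whose density with respect to $\mathbb Q$ is $\exp(-\int_t^{1\wedge H_I}k)/\psi^I(1-t,x)$. This density lies in $[e^{-\kappa},e^\kappa]$.

Since $Y$ is a positive supermartingale, Jensen's inequality and (F1) give (ii).

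For (iii), $J(v^I)$ decreases in $I$ by (5). Let $W$ be the wealth of an arbitrary strategy $v$. Apply (ii) to the wealth process $(1-\epsilon)W+\epsilon$, stopped at $H_I$. Nonexplosion and bounded convergence give $\lim_IJ(v^I)\le(1-\epsilon)^{1-\gamma}J(v)$. Let $\epsilon\downarrow0$. ∎

For bounded $\theta$, part (iii) and (5) also give
$$
\log\big(J(v^I)/J^*\big)\le C\,\mathbb Q_{x_0}(H_I\le1). \tag{6}
$$

### A.3. Proof of Theorem 2

**Lemma 1.** *If an event $A$ observed by time $1$ has $\mathbb P(A)\ge1/N$, then $\mathbb Q(A)\le e^{a\sqrt{2L}}\,\mathbb P(A)$.*

*Proof.* Assume $a>0$, the other case being trivial. The $\lambda$-th moment of the density is at most $e^{\lambda(\lambda-1)a^2/2}$. Hölder's inequality gives $\mathbb Q(A)\le\mathbb P(A)\exp\{L/\lambda+(\lambda-1)a^2/2\}$. Take $\lambda=1+\sqrt{2L}/a$. ∎

The algorithm is unchanged if the factor is replaced by an increasing $C^1$ function of itself with positive derivative, because $\nu\,\partial_x$ is invariant. We may therefore analyze it in natural scale. So assume $m=0$, $x_0=0$ and $\mathcal O=\mathbb R$. Put
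$$
M(dy)=\frac{dy}{\nu^2(y)},\qquad G(x,y)=\mathbb E_x\int_0^\infty e^{-t}d\Lambda_t(y),\qquad g(y)=\mathbb E_y\Lambda_1(y),\qquad g=g(0).
$$

We use the standard properties of the Green function (Borodin and Salminen 2002, Chapter II). It is symmetric, and
$$
G(x,y)=\mathbb E_x[e^{-H_y}]\,G(y,y),\qquad \int G(x,y)M(dy)=1,\qquad \tfrac12\partial_y^2G(x,\cdot)=G(x,\cdot)M-\delta_x ,
$$
where $\delta_x$ is the point mass. The Markov property gives $\mathbb E_y\Lambda_1(y)^j\le j!\,g(y)^j$ and $g(y)/e\le G(y,y)\le2g(y)$.

Since $G(0,y)\le G(0,0)$,
$$
g(y)\,\mathbb P_0(H_y\le1)\le Cg. \tag{7}
$$
Tanaka's formula stopped at $1\wedge H_y$ gives
$$
|y|\,\mathbb P_0(H_y\le1)\le g/2. \tag{8}
$$

Give $\mathcal H=H_0^1(I)$ the norm $\|f\|^2=\int f^2dM+\frac12\int f'^2dy$. The equation for $G$ shows that $G(y,\cdot)$ reproduces $f(y)$ in this inner product, and that its squared norm over $I$ is at most $G(y,y)$. Hence
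$$
f(y)^2\le G(y,y)\,\|f\|^2,\qquad f\in\mathcal H. \tag{9}
$$

The next lemma takes the place of all smoothness assumptions. Primes denote spatial derivatives.

**Lemma 2.** *Suppose $\mathbb P_0(H_y\le1)\ge1/N$ on $I$. With $u$ as in (4), let $\Gamma(y)=\int_0^1u'(\tau,y)^2d\tau$. Then*
$$
\int_IG(y,y)\,\Gamma(y)\,dy\le CL .
$$

*Proof.* Fix $x\in I$ and let $w=G(x,\cdot)$. Multiply $u_\tau=\mathcal Au$ by $uw$ and integrate against $M$. The equation for $w$ gives
$$
\tfrac12\int uu'w'\,dy=\tfrac12u(x)^2-\tfrac12\int u^2w\,dM .
$$
Also $|p\rho\nu\theta uu'|\le\frac14\nu^2u'^2+a^2u^2$. Therefore
$$
\frac12\frac d{d\tau}\int u^2w\,dM+\frac14\int u'^2w\,dy\le\Big(\frac12+a^2\Big)\int u^2w\,dM .
$$
At $\tau=0$ the integral $\int u^2w\,dM$ is at most $\kappa^2$. Gronwall's inequality gives
$$
\int_IG(x,y)\Gamma(y)dy\le C\qquad\text{for every }x\in I. \tag{10}
$$

Define $0=y_0<y_1<\cdots$ by $\mathbb E_0[e^{-H_{y_j}}]=e^{-j}$. By hypothesis, at most $L+2$ of these points lie in $I$. For $y\in[y_j,y_{j+1}]$, the strong Markov property gives $\mathbb E_{y_j}[e^{-H_y}]\ge1/e$, so $G(y,y)\le e\,G(y_j,y)$. Sum (10) over these points, and repeat to the left of $0$. ∎

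We now prove the theorem. Since $\operatorname{ERWL}\le1$, the claim is trivial if $n<2K$ or if $N$ is bounded by a constant.

Fix a deterministic integer $n\in[2K,N/2]$ and run the construction with this value on the infinite reversed path. We show that, outside an event of probability $CN^{-3}$, the bound holds for every $\hat\theta$ whose squared error on $[T_n,T_{2n}]$ is at most $D$. A union bound over $n$ then proves the theorem. Put $\alpha=K/n$, and note that $\alpha/2\ge1/N$ and $K\ge L^4$.

**Step 1: The trading range.** The window maxima are independent with a common continuous law, and so are the minima. Chernoff's bound gives
$$
\alpha/2\le\mathbb P_0(H_{x^\pm}\le1)\le2\alpha \tag{11}
$$
with probability at least $1-Ce^{-cK}$. Condition on the path up to $T_n$ and assume (11). Then $I$ is deterministic and Lemma 2 applies. By (8), $I\subset[-g/\alpha,g/\alpha]$.

**Step 2: The local time is nearly constant on $I$.** Let $\ell(y)$ be the local time accumulated on $[T_n,T_{2n}]$. We claim that, with probability at least $1-Ce^{-cK}$,
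$$
ng/4\le\ell(y)\le2ng\qquad\text{for all }y\in I. \tag{12}
$$
The variable $\ell(0)$ is a sum of $n$ independent copies of $\Lambda_1(0)$. By Bernstein's inequality, $|\ell(0)-ng|\le ng/2$ except with probability $2e^{-cn}$.

For the path after $T_n$, let $\ell_s(y)$ be the local time at $y$ when the local time at $0$ first exceeds $s$. Then $\ell=\ell_s$ for $s=\ell(0)$. By the second Ray–Knight theorem (Revuz and Yor 1999, Chapter XI), $y\mapsto\ell_s(y)$, $y\ge0$, is a squared Bessel process of dimension $0$ started at $s$. Thus, for $|\lambda|y\le1/4$,
$$
\mathbb E\,e^{\lambda(\ell_s(y)-s)}=\exp\frac{2\lambda^2sy}{1-2\lambda y}\le e^{4\lambda^2sy}.
$$

The process $\ell_s(y)-s$ is a martingale in $y$. It is also a martingale in $s$, in a filtration that does not depend on $y$. Hence $\sup_{0\le y\le g/\alpha}e^{\lambda(\ell_s(y)-s)}$ is a submartingale in $s$. Apply Doob's maximal inequality in $s$ and his $L^2$ inequality in $y$, with $\lambda=\pm\alpha/(64g)$:
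$$
\mathbb P\Big(\sup_{s\le2ng,\ 0\le y\le g/\alpha}|\ell_s(y)-s|>ng/4\Big)\le8e^{-K/512}.
$$
The negative half-line is symmetric, and (12) follows.

**Step 3: The temporal-difference noise.** Let $e_y\in\mathcal H$ represent evaluation at $y$. Let $\Phi(y)$ be the element $\tau\mapsto u'(\tau,y)e_y$ of the Hilbert space $L^2([0,1];\mathcal H)$. Define
$$
\Xi=\int_{T_n}^{T_{2n}}\mathbf 1_I(\bar X_t)\,\Phi(\bar X_t)\,d\bar X_t .
$$
By (9), the quadratic variation of this integral is at most $\int_IG(y,y)\Gamma\ell\,dy$. On the event (12), Lemma 2 bounds this by $CngL$.

A continuous Hilbert-valued local martingale started at $0$ reaches norm $x$ with quadratic variation at most $V$ with probability at most $2e^{-x^2/(2V)}$ (see Kallenberg and Sztencel 1991). This follows from the supermartingale $\cosh(\lambda\|\Xi_t\|)e^{-\lambda^2\langle\Xi\rangle_t/2}$. Therefore, outside a further event of probability $2N^{-3}$,
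$$
\int_0^1\|\Xi(\tau)\|^2d\tau\le CngL^2. \tag{13}
$$

Define
$$
\mathcal B_\theta(f,\xi)=\tfrac12\int_If'\xi'\ell\,dy+\int_I(p\rho\nu\theta f'+kf)\,\xi\ell\,dM ,
$$
and define $\mathcal B_{\hat\theta}$ in the same way with $\hat\theta,\hat k$.

For $\tau>0$ and $\xi\in\mathcal H$, the function $\xi u'(\tau)$, extended by zero, belongs to $H^1(\mathbb R)$. Apply Itô's formula to its primitive. Since $\bar X_{T_n}=\bar X_{T_{2n}}$, we get $\langle\Xi(\tau),\xi\rangle=-\frac12\int(\xi u')'\ell\,dy$. Combined with $u_\tau=\mathcal Au$, this gives
$$
\int u_\tau\xi\ell\,dM+\mathcal B_\theta(u,\xi)=-\langle\Xi(\tau),\xi\rangle. \tag{14}
$$
Both sides are continuous in $\xi$ and $\mathcal H$ is separable. So almost surely (14) holds for almost every $\tau$ and all $\xi$.

None of these events involves $\hat\theta$. From now on we fix a record satisfying (11)–(14).

**Step 4: The error of the critic.** Let $\hat u$ be the variational solution of
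$$
\int\hat u_\tau\xi\ell\,dM+\mathcal B_{\hat\theta}(\hat u,\xi)=0\quad(\xi\in\mathcal H),\qquad\hat u(0)=\hat k .
$$
By the occupation formula, $\hat\psi=1-\int_0^\tau\hat u$ solves (3). That equation shows that $\ell\hat\psi'$ is continuous in $\tau$ with values in $H^1(I)$. So $\hat\psi'$ is bounded and continuous, and $\hat v$ is well defined.

The difference $d=\hat u-u$ satisfies
$$
\int d_\tau\xi\ell\,dM+\mathcal B_{\hat\theta}(d,\xi)=F_\tau(\xi):=\langle\Xi(\tau),\xi\rangle-(\mathcal B_{\hat\theta}-\mathcal B_\theta)(u,\xi).
$$
We have $\int_I(\hat\theta-\theta)^2\ell\,dM\le D$. The Cauchy–Schwarz inequality, (9), (12) and $|u|\le\kappa$ give
$$
|(\mathcal B_{\hat\theta}-\mathcal B_\theta)(u,\xi)|^2\le CDng\Big(1+\int_IG(y,y)u'(\tau,y)^2dy\Big)\|\xi\|^2 .
$$
With (13) and Lemma 2, this yields $\int_0^1\|F_\tau\|_{\mathcal H^*}^2d\tau\le CngL(L+D)$.

Moreover, $\int d(0)^2\ell\,dM\le CD$, and by (12),
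$$
\mathcal B_{\hat\theta}(f,f)+\big(\Theta^2+\tfrac12\big)\int f^2\ell\,dM\ge\frac{ng}8\|f\|^2 .
$$
Take $\xi=d$ and apply the inequalities of Young and Gronwall:
$$
V:=\int_0^1\|d(\tau)\|^2d\tau\le\frac{CL(L+D)}{ng}. \tag{15}
$$

**Step 5: The error of the actor.** Since $\hat\psi-\psi^I=-\int_0^\tau d$, we have, uniformly in $\tau$,
$$
|\hat\psi'-(\psi^I)'|^2\le\int_0^1d'(s,y)^2ds,\qquad|\hat\psi-\psi^I|^2\le G(y,y)V,\qquad|(\psi^I)'|^2\le\Gamma .
$$
Let $\Delta(y)$ be the supremum over time of the distance between the feedback rules of $\hat v$ and $v^I$ at $y$. Because $\psi^I\ge e^{-\kappa}$,
$$
\Delta^2\le C\Big[(\hat\theta-\theta)^2+\nu^2\int_0^1d'^2ds+\nu^2\,\Gamma\,G(y,y)\,V\Big].
$$
Integrate, using (12), (15), Lemma 2 and the definition of $K$:
$$
\int_I\Delta^2dM\le\frac{CL^2(L+D)}{ng}\le\frac{C\alpha}{gL}. \tag{16}
$$

**Step 6: The wealth loss.** The Cauchy–Schwarz inequality gives $\mathbb E_y^{\mathbb Q}\Lambda_1(y)\le Cg(y)$. By the strong Markov property and (7),
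$$
\mathbb E_x^{\mathbb Q}\Lambda_1(y)\le Cg\,\frac{\mathbb Q_x(H_y\le1)}{\mathbb P_0(H_y\le1)}.
$$
For $x,y\in I$, the ratio is at most $2/\alpha$ by (11). For $x=0$, it is at most $e^{a\sqrt{2L}}$ by Lemma 1.

Let $A_t=\int_0^t(\hat v-v^I)^2ds$. The occupation formula, (16) and (F2) give
$$
\mathbb E^I_t[A_1-A_t]\le C/L=:\eta,\qquad \mathbb E^IA_1\le C\alpha e^{a\sqrt{2L}},
$$
where $\mathbb E^I_t$ is conditional on the information at time $t$.

Iterating the identity $A_1^j=j\int_0^1(A_1-A_t)^{j-1}dA_t$, as in Khasminskii's lemma, gives $\mathbb E^IA_1^j\le j!\,\eta^{j-1}\mathbb E^IA_1$. Let $\lambda=(\gamma-1)(2\gamma-1)$. For large $N$ we have $\lambda\eta\le1/2$, so $\mathbb E^Ie^{\lambda A_1}\le1+2\lambda\,\mathbb E^IA_1$.

Finally, in (F1),
$$
Y_1^{1-\gamma}=\mathcal E\Big(2(1-\gamma)\int(\hat v-v^I)dB^I\Big)_1^{1/2}e^{\lambda A_1/2}.
$$
The Cauchy–Schwarz inequality gives $\log(J(\hat v)/J(v^I))\le C\alpha e^{a\sqrt{2L}}$. By (6), (11) and Lemma 1, the same bound holds for $\log(J(v^I)/J^*)$. Now apply (1). ∎

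### A.4. Proofs of Corollaries 1 and 2

*Corollary 1.* For $h=f-\theta$, the exponential supermartingale gives
$$
\mathbb P\Big(\Big|\int h\,dB\Big|>\tfrac14\int h^2dt+2x\Big)\le2e^{-x}.
$$
Take $x=\log(|\mathcal F|N^2)$ and a union bound over $\mathcal F$. Up to a term free of $f$, the criterion equals $\int h\,dB-\frac12\int h^2dt$. Comparing $\hat\theta$ with the best approximant gives $\int(\hat\theta-\theta)^2dt\le D$ with probability at least $1-2N^{-2}$.

Theorem 2 therefore gives $\mathbb E[\operatorname{ERWL}]\le\mathbb E[1\wedge (A/n)]+CN^{-2}$, where $A=CKe^{a\sqrt{2L}}\ge1$. For an integer $j\geq1$,
$$
\mathbb P(n<j)=\mathbb P(T_{2j}>N)\le\sum_{i=1}^{2j}\mathbb E\Big[1\wedge\frac{T_i-T_{i-1}}N\Big]=2jr_N .
$$
Since $r_N\ge1/N$,
$$
\mathbb E[1\wedge (A/n)]\le\int_0^1\min(1,4Ar_N/s)\,ds\le4A(1+L)r_N .
$$
This proves the corollary.

*Corollary 2.* Work in the market with Sharpe ratio $\theta\mathbf 1_{I_0}$, which is the same market until $H_{I_0}$. Apart from the final use of (6), Steps 2–6 need only $\mathbb P_0(H_y\le1)\ge\alpha/2$ on the trading range. This holds on $I\cap I_0$. In place of (6), use $0\le\psi^{I\cap I_0}-\psi^{I_0}\le\mathbb Q(H_I\le1)$ at $(1,x_0)$, which follows from (5). ∎

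### A.5. Proof of Theorem 3

The upper bounds follow from Corollary 1 with $\mathcal F=\{\theta\}$.

For the lower bounds, take $\sigma=\nu=1$ and $m,\theta\in C_b^\infty(\mathbb R)$. The verification in A.2 then applies with $I=\mathbb R$. Denote the resulting objects by $\psi$, $z$, $v^*$ and $\mathbb P^*$.

In (F1), stop $Y$ when $\int(v-v^*)^2dt$ reaches $1$. By conditional Jensen, stopping cannot increase $\mathbb E^*Y^{1-\gamma}$. Applying Jensen again, to the logarithm of the stopped process, gives
$$
\operatorname{ERWL}(v)\ge\tfrac14\,\mathbb E^*\Big[1\wedge\int_0^1(v-v^*)^2dt\Big]. \tag{17}
$$

Let $f$ be the invariant density. Local time at $x$ grows at the long-run rate $f(x)$, and each cycle from $x$ contributes a copy of $\Lambda_1(x)$. Hence $\mathbb E_xT_1=\mathbb E_x\Lambda_1(x)/f(x)$, and
$$
r_N\le\int\min\{f(x),\ \mathbb E_x\Lambda_1(x)/N\}\,dx. \tag{18}
$$
Tanaka's formula gives $\mathbb E_x\Lambda_1(x)\le C(1+\|m\|_\infty)$.

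The *overlap* of two laws is one minus their total variation distance. It is at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov 2009, Chapter 2).

**Lemma 3.** *Consider two such markets with a common $\theta$ and drifts $m_1=m$, $m_2=m+\zeta$. Suppose $\zeta$ is supported in an interval of length at most $1$, and that $m'$, $|\theta'|$, $|\zeta|$, $|\zeta'|$ and $|m\zeta|$ are at most $C$.*

*(i) If, given $X_0=x$, the laws of the records have overlap at least $c$, then every learner satisfies*
$$
\sum_{i=1}^2\mathbb E_i[\operatorname{ERWL}\mid X_0=x]\ge c\,\mathbb E_x^{\mathbb Q_1}\int_0^1(z_2-z_1)^2(1-t,X_t)\,dt .
$$

*(ii) If $\beta\ge1$ bounds the $C^8$ norms of $m,\theta,\zeta$, then uniformly in $x$,*
$$
(z_2-z_1)(\tau,x)=-\tfrac12\tau^2(\zeta k')'(x)+O\big(\tau^3\beta^C\|\zeta\|_{C^3}\big).
$$

*Proof.* The drift of $X$ under $\mathbb Q_i$ has derivative at most $C$. So the derivative of the stochastic flow lies in $(0,e^C]$, and $|z_i|\le C$.

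(i) Itô's formula gives $\int\zeta\,dX=\int_{X_0}^{X_1}\zeta(y)dy-\frac12\int\zeta'dt$. Hence the likelihood ratio of $\mathbb Q_2$ to $\mathbb Q_1$ on factor paths is bounded above and below. By (F2), both factor laws under $\mathbb P_i^*$ dominate $c\,\mathbb Q_1$.

Given the factor path, under $\mathbb P_i^*$ the process $R-\rho X$ is a Brownian motion with variance rate $1-\rho^2$ and drift $v_i^*-\rho(m_i-p\rho\theta+z_i)$. The two drifts differ by at most $C$, so these conditional laws have overlap at least $c$.

The learner uses the same rule in both markets, and
$$
\sum_{i=1}^2\Big(1\wedge\int(v-v_i^*)^2dt\Big)\ge1\wedge\tfrac12\int(v_1^*-v_2^*)^2dt .
$$
The right side depends only on the factor path, and $v_2^*-v_1^*=\rho\delta(z_2-z_1)/\gamma$ is bounded. Integrate against the minimum of the two joint laws and use (17).

(ii) Differentiating the flow repeatedly bounds $e^{\tau\mathcal A_i}$ on $C_b^j$ by $C\beta^C$, for $j\le4$ and $\tau\le1$. Thus $\psi_1=1-\tau k+O(\tau^2\beta^C)$ in $C^4$. Duhamel's formula gives
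$$
\psi_2-\psi_1=\int_0^\tau e^{(\tau-s)\mathcal A_2}\big(\zeta\,\partial_x\psi_1(s)\big)ds=-\tfrac12\tau^2\zeta k'+O\big(\tau^3\beta^C\|\zeta\|_{C^3}\big)
$$
in $C^1$. Take logarithmic derivatives. ∎

**Lower bound in (i).** Let $\theta(x)=\Theta\cos2\pi x$ and $A=\lceil c_1rN\rceil$, with $c_1$ a small constant. Let $m_0$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-1]$, to $0$ on $[0,A]$ and to $-1$ on $[A+1,\infty)$, with transition profiles independent of $A$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$. For $\omega\in\{0,1\}^A$, set
$$
m_\omega(x)=m_0(x)+\sqrt r\,\sum_{j=0}^{A-1}\omega_j\chi(x-j).
$$
The invariant densities are comparable to $1/A$ on $[0,A]$ and decay exponentially outside it. By (18), $r_N\le C(A+L)/N\le r$ for small $c_1$ and large $N$.

For $x,x',y\in[0,A]$,
$$
\mathbb E_x\Lambda_N(y)\le\mathbb E_y\Lambda_{H_{x'}}(y)+\mathbb E_{x'}\Lambda_N(y).
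$$
The first term is at most $CA$, because the scale density is bounded above and below on $[0,A]$. Average over $x'$ with the invariant law restricted to $[0,A]$. Since $A\le C\sqrt N$, this gives $\mathbb E_x\Lambda_N(y)\le C(A+N/A)\le C/r$.

Let $x\in[j,j+1]$ and consider two markets that differ only in $\omega_j$. By reversibility and Girsanov's theorem, the Kullback–Leibler divergence between their records, including stock returns and given $X_0=x$, is
$$
\frac1{2(1-\rho^2)}\,\mathbb E_x\int_0^N r\,\chi(X_t-j)^2dt\le C .
$$

The function $(\chi k')'$ is not identically zero. By Lemma 3(ii), $|z_2-z_1|\ge c\sqrt r$ on a fixed subinterval of the cell, for $\tau\in[h,2h]$ with $h$ a small constant. The drift is bounded, so at the corresponding times the factor lies in this subinterval with $\mathbb Q_1$-probability at least $c$.

By Lemma 3(i), the two conditional risks sum to at least $cr$. Average over $\omega$ and integrate over $x\in[0,A]$, where every invariant density is at least $c/A$. This gives $\mathcal R_N(r)\ge cr$. The last sentence of (i) follows from Proposition 1.

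**Lower bound in (ii).** Let $b\ge1$ solve $e^{2b^2}=b^3N$, so that $L\le2b^2\le CL$. Let $m_*$ be smooth and nonincreasing, equal to $1/2$ on $(-\infty,0]$ and to $-1$ on $[1,\infty)$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. Apply Lemma 3 to
$$
m(x)=b\,m_*(bx),\qquad\zeta(x)=b^{-2}\chi\big(b(x-b)\big),\qquad\theta=-\operatorname{sgn}(\rho)\,\Theta\,(1-\zeta).
$$
Both invariant densities are at most $Cbe^{-b|x|}$, and at least $cb$ on $[0,1/b]$. By (18), $r_N\le CL/N\le L^2/N$.

Fix $x\in[0,1/b]$. In the first market, the generator applied to $e^{2by}$ is at most $Cb^2$. Hence
$$
\mathbb P_x(H_b\le N)\le Cb^2Ne^{-2b^2}=C/b .
$$
The two records have the same law on the event that level $b$ is not reached. So their overlap is at least $1/2$.

Under $\mathbb Q_1$ the factor has drift $\tilde m=m+a(1-\zeta)$. For large $b$ it satisfies $|\tilde m|\le b-a+ab^{-2}$ and $\tilde m'\le C$. Let $t\in[1-b^{-2},1]$ and $y\in[b,b+1/b]$. By Girsanov's theorem and Itô's formula, the transition density from $x$ to $y$ is at least
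$$
\frac1{\sqrt{2\pi t}}\exp\Big\{-\frac{(y-x)^2}{2t}+\int_x^y\tilde m-\frac t2\sup(\tilde m^2+\tilde m')\Big\}\ge c\,e^{-(2b-a)^2/2}\ge\frac{c\,e^{a\sqrt{2L}}}{b^3N}.
$$

Write $k=k_0(1-\zeta)^2$, with $k_0>0$ constant. Then
$$
(\zeta k')'(y)=-2k_0b^{-2}(\chi\chi')'\big(b(y-b)\big)+O(b^{-4}).
$$
This has absolute value at least $cb^{-2}$ on a subinterval of $[b,b+1/b]$ of length $c/b$. All the norms in Lemma 3(ii) are polynomial in $b$. So $|z_2-z_1|\ge ch^2b^{-2}$ on that subinterval for $\tau\in[h,2h]$, where $h=b^{-C'}$ and $C'$ is a large constant.

Lemma 3(i) now bounds the sum of the conditional risks below by $cb^{-C}N^{-1}e^{a\sqrt{2L}}$. Integrate over $x\in[0,1/b]$ and use $b^2\le CL$. ∎

### A.6. Proof of Proposition 2

Let $\theta(x)=\Theta\cos2\pi x$, and let $m_0$ be as in A.5 with $A=1$.

**(i)** Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. Put $N'=\lceil N\rceil$ and
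$$
m_\omega(x)=m_0(x)+\sum_{j=0}^{N'-1}\omega_j\chi(N'x-j),\qquad\omega\in\{0,1\}^{N'}.
$$
All invariant densities are within constant factors of the one for $m_0$. So (18) gives $r_N\le CL/N$.

Changing one coordinate of $\omega$ changes the law of the record by a divergence of at most $C+CN/N'\le C$. It changes the drift by $c/N'$ in squared $L^2$ norm. Assouad's lemma (Tsybakov 2009, Chapter 2) gives the claim.

**(ii)** Let $U$ be the $1$-periodic extension of a nonzero function in $C_c^\infty(0,1/2)$. Let $w_j(x)=e^{2U(jx)}$ on $[0,1]$ and $w_j=1$ elsewhere. Take $m_j=m_0+w_j'/(2w_j)$.

In the coordinate $y=\int w_j\,dx$, the generators under $\mathbb P$ and $\mathbb Q$ equal $\frac12\partial_y(w_j^2\partial_y)$ plus a uniformly bounded drift. Such operators have two-sided Gaussian heat kernel bounds on $(0,1]$ that depend only on the ellipticity and drift bounds (Aronson 1968). The invariant densities are again comparable to the one for $m_0$. This gives $r_N\le CL/N$ and $\mathbb P(X_0\in[0,1])\ge c$.

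Let $\Omega$ be the rectangle $\tau\in[0,1/2]$, $x\in[0,1]$. By the heat kernel lower bound, (17) and (F2), for $x_0\in[0,1]$,
$$
\operatorname{ERWL}_j(v)\ge c\iint_\Omega1\wedge(v-v_j^*)^2. \tag{19}
$$

On $[0,1]$, the flux $F_j=w_j\partial_x\psi_j$ satisfies
$$
\partial_xF_j=2w_j(\partial_\tau\psi_j+k\psi_j)+2p\rho\theta F_j. \tag{20}
$$
We have $e^{-\kappa}\le\psi_j\le1$ and $|\partial_\tau\psi_j|\le\kappa$. The mean value theorem and Gronwall's inequality then show that $F_j$ and $\partial_xF_j$ are uniformly bounded.

We claim that $\liminf_j\|F_j\|_{L^2(\Omega)}>0$. Otherwise, along a subsequence, $F_j\to0$ and $\psi_j(\tau,x)-\psi_j(\tau,0)\to0$ in $L^2(\Omega)$. Choose $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$ and $\int\phi k\ne0$. Integrate (20) against $\phi(x)(\frac12-\tau)$ over $\Omega$, noting that $w_j$ converges weakly to a positive constant.

- The terms containing $F_j$ tend to zero after integration by parts.
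- The time derivative contributes $2\iint\phi w_j(\psi_j-1)$, which tends to zero because $\int\phi=0$.
- The term containing $k\psi_j$ stays away from zero, because $\int\phi k\ne0$ and $\psi_j\ge e^{-\kappa}$.

This contradiction proves the claim.

Now $v_j^*=\theta/\gamma+(\rho\delta/\gamma)F_j/(w_j\psi_j)$, and $F_j/\psi_j$ is uniformly Lipschitz in $x$. Shifting $x$ by $1/(2j)$ changes $v_j^*$ by
$$
\frac{\rho\delta}\gamma\,\frac{F_j}{\psi_j}\Big(e^{-2U(jx+1/2)}-e^{-2U(jx)}\Big)+O(1/j).
$$
By the claim, the $L^2$ norm of this change has lower limit at least $c$.

Truncate the rules in $\mathcal V$ at $\pm(1+\sup_j\|v_j^*\|_{L^\infty(\Omega)})$. The truncated family is still relatively compact, so the same shift changes its members by $o(1)$ in $L^2$, uniformly. Its $L^2(\Omega)$ distance from $v_j^*$ therefore has lower limit at least $c$. The squared difference between a truncated rule and $v_j^*$ is at most $C\,(1\wedge(v-v_j^*)^2)$. Together with (19), this completes the proof. ∎
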